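# RANK-ONE TEST MAPS FOR THE AFFINE BOUNDARY OF POLYNOMIAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An invertible change of coordinates loses no information, but it can change which dynamics a polynomial model represents. A recent theorem shows that a globally bi-Lipschitz bijection of $\mathbb{R}^d$ preserves the polynomial maps of degree at most $p$ under conjugacy precisely when it is affine. The original proof conjugates translations, shows that bounded multivariate polynomials are constant, and solves Cauchy's functional equation. We give a simpler proof of the full statement. Conjugating a rank-one affine map shows that the coordinate change sends weighted means to weighted means, and comparing Lipschitz constants shows that the weights are unchanged. The argument treats every real weight at once, without Cauchy's equation or rational approximation, and it needs polynomial growth in one variable only. A separate extension removes the Lipschitz assumption.

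## 1 INTRODUCTION

Latent dynamics models often pair learned coordinates with a linear or polynomial predictor (Lusch et al., 2018; Champion et al., 2019). Anonymous (2027) adapts such coordinates by an invertible map $H$, which replaces a predictor family $\mathcal{G}$ by $H^{-1}\mathcal{G}H$. The main theorem of that paper identifies the bi-Lipschitz maps that leave a full polynomial family unchanged: they are the affine ones. Its proof is short but indirect. It first obtains additivity, and then builds linearity through integer, rational and real scalars. Can affinity be read directly from the conjugacy?

We answer this question by changing the test maps. The polynomial family contains affine maps that collapse the whole space onto a line, and these can send a fixed pair of points to any other pair. Conjugating them gives

$$H\big((1-t)x+ty\big)=\big(1-\sigma(t)\big)H(x)+\sigma(t)H(y) \qquad (x,y\in\mathbb{R}^d,\ t\in\mathbb{R}), \tag{1}$$

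where the scalar $\sigma(t)$ does not depend on $x$ or $y$. The Lipschitz constants of the two sides then force $\sigma(t)=t$. This paper makes two contributions:

**A direct proof.** We prove the theorem for every dimension and degree by deriving Eq. (1) and comparing its two sides. No cited result is used.

**A regularity-free extension.** A degree count gives Eq. (1) without the Lipschitz assumption, and a classical argument then extends the theorem to all bijections. The direct proof does not depend on this extension.

## 2 Related Work

**Coordinate symmetries of polynomial learners.** The theorem and its first proof are due to Anonymous (2027, Theorem 1 and Appendix A.1). We keep two things from that proof: the idea that a Lipschitz bound limits the degree of a conjugated map, and the routine converse. Lee & Kondor (2026) show that every nonzero finite-dimensional space of continuous functions invariant under invertible affine substitutions is a full space of polynomials of bounded degree. Our argument needs no classification of function spaces.

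**Normalizers and endomorphism semigroups.** Navarro & Navarro (2013, Theorem 3.10) determine the bijections that normalize the affine group; over $\mathbb{R}$ they are affine. Their proof uses the fundamental theorem of projective geometry for $d\ge2$ and a field automorphism argument for $d=1$. Testing on rank-one maps is also an old device. It appears in the usual proof of Eidelheit's theorem on isomorphisms of operator rings (Eidelheit, 1940). Relatedly, Andrist & Kraft (2014) use an embedded affine line to recover a variety from its endomorphisms. We borrow this device and finish with a metric comparison.

**Functional equations for weighted means.** For fixed $t$, Eq. (1) is a case of the general linear functional equation (Aczél, 1966, §2.2.6; Kuczma, 2009, §13.10). Maksa & Páles (2011) study versions with parameter-dependent weights. It is classical that a nonconstant continuous solution forces the weights to agree, and the standard proof reduces to Cauchy's equation. For Lipschitz solutions we bypass that reduction.

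## 3 Problem Formulation and Rank-One Test Maps

### 3.1 Polynomial classes and Lipschitz constants

Fix integers $d,p\ge1$. Write $\mathcal{P}_p^d$ for the self-maps of $\mathbb{R}^d$ whose coordinates are real polynomials of total degree at most $p$. Juxtaposition of maps denotes composition, $e_1$ is the first standard basis vector, and $w_1$ is the first coordinate of $w$.

A map $H$ is *affine* if $H((1-t)x+ty)=(1-t)H(x)+tH(y)$ for all $x,y$ and all real $t$. Equivalently, $H-H(0)$ is linear: taking $x=0$ gives homogeneity, and then $t=1/2$ gives additivity.

We write $\mathrm{Lip}(f)=\sup_{u\ne v}\|f(u)-f(v)\|/\|u-v\|$ for the least Lipschitz constant of $f$. A bijection is *globally bi-Lipschitz* if it and its inverse have finite Lipschitz constants. For a Lipschitz map $f$, a vector $c$ and a real $s$, the definition gives

$$\mathrm{Lip}\big(u\mapsto f(c+su)\big)=|s|\,\mathrm{Lip}(f)=\mathrm{Lip}\big(u\mapsto c+sf(u)\big). \tag{2}$$

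### 3.2 Choice of test maps

A translation compares equal increments at different base points. It therefore yields additivity, and scalar multiples must be recovered afterwards. The map $w\mapsto(1-w_1)u+w_1v$ instead sends $0$ and $e_1$ to arbitrary points $u$ and $v$, and sends every other point to a weighted mean of $u$ and $v$. Its conjugate copies the behavior of $H$ on one reference line to any other line. Collinearity of the images and independence of the weights from the line are both built into the formula.

## 4 The Expressivity Boundary

**The affine boundary.** The following is the main theorem of Anonymous (2027), with the same hypotheses and conclusion.

**Theorem 1** (Affine boundary)**.** *Let $d,p\ge1$ be integers and let $H$ be a globally bi-Lipschitz bijection of $\mathbb{R}^d$. Then $H^{-1}\mathcal{P}_p^dH=\mathcal{P}_p^d$ if and only if $H$ is an invertible affine map.*

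Along the reference line, a conjugated test map is a Lipschitz polynomial in one variable. It is therefore determined by two values, which gives Eq. (1). Varying $y$ gives $|\sigma(t)|=|t|$, and varying $x$ gives $|1-\sigma(t)|=|1-t|$. Hence $\sigma(t)=t$. The complete proof is in Appendix A.1.

**Witnesses and regularity.** The proof also shows that every nonaffine bi-Lipschitz bijection conjugates some rank-one affine map to a nonpolynomial map (Corollary 1). With a longer argument, the equivalence in Theorem 1 holds for arbitrary bijections (Proposition 1).

## 5 Comparison with Existing Proofs

The original proof is the only one of Theorem 1 that we know in the literature. Table 1 compares the two arguments for the forward implication; the converse is the same in both.

Table 1: Ingredients of the forward implication.

| | Anonymous (2027) | This paper |
|---|---|---|
| Test maps | Translations | Rank-one affine maps |
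| Polynomial fact | A bounded polynomial in $d$ variables is constant, via its leading homogeneous part | A Lipschitz polynomial in one variable has degree at most one |
| Identity obtained | Cauchy's equation | Eq. (1) |
| Integer scalars | Induction | No separate step |
| Rational scalars | Division | No separate step |
| Real scalars | Density of $\mathbb{Q}$ and continuity | Eq. (2), once in each variable |

Two further proofs can be assembled from the results in Section 2. Since Lipschitz polynomial maps are affine, $H$ normalizes the affine group. One may then apply the theorem of Navarro & Navarro, or apply that of Lee & Kondor to the span of $1$ and the coordinates of $H$. Both routes leave the main work to a classification theorem whose proof is longer than either argument in Table 1.

## 6 Discussion and Conclusion

The affine boundary follows from two-point interpolation and the scaling of Lipschitz constants. The original proof was already brief, and the gain here is the removal of its functional-equation stage and its multivariate polynomial lemma.

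The two proofs draw on different parts of the hypothesis. The original needs only translations and the Lipschitz bound on $H^{-1}$. Ours needs only affine maps of rank at most one, but uses both Lipschitz bounds. The original therefore remains the relevant argument for model families that contain only invertible maps.

**AI use statement.** This paper was written by an AI model. The proofs have not been machine-checked.

## REFERENCES

János Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

Rafael B. Andrist and Hanspeter Kraft. Varieties characterized by their endomorphisms. *Mathematical Research Letters*, 21(2):225–233, 2014.

Anonymous. Certified coordinate adaptation for finite-capacity latent dynamics learners. Submitted to the *International Conference on Learning Representations*, 2027.

Kathleen Champion, Bethany Lusch, J. Nathan Kutz, and Steven L. Brunton. Data-driven discovery of coordinates and governing equations. *Proceedings of the National Academy of Sciences*, 116(45):22445–22451, 2019.

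Gaston Darboux. Sur le théorème fondamental de la géométrie projective. *Mathematische Annalen*, 17:55–61, 1880.

Meier Eidelheit. On isomorphisms of rings of linear operators. *Studia Mathematica*, 9:97–105, 1940.

Marek Kuczma. *An Introduction to the Theory of Functional Equations and Inequalities*. Birkhäuser, second edition, 2009.

Su Hyeong Lee and Risi Kondor. Deep minds and shallow probes. *arXiv preprint arXiv:2605.11448*, 2026.

Bethany Lusch, J. Nathan Kutz, and Steven L. Brunton. Deep learning for universal linear embeddings of nonlinear dynamics. *Nature Communications*, 9:4950, 2018.

Gyula Maksa and Zsolt Páles. The equality case in some recent convexity inequalities. *Opuscula Mathematica*, 31(2), 2011.

Alberto Navarro and Jose Navarro. Automorphisms of classical geometries in the sense of Klein. *arXiv preprint arXiv:0901.3928v2*, 2013.

## A Theory and Proofs

**Proof index.** Appendix A.1 contains the whole proof of Theorem 1, followed by its corollary. Appendix A.2 treats arbitrary bijections.

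### A.1 Direct Proof and Scope

*Proof of Theorem 1.* *Step 1: one weight function serves every line.* Suppose that $H^{-1}\mathcal{P}_p^dH=\mathcal{P}_p^d$. Put $a=H^{-1}(0)$ and $b=H^{-1}(e_1)$, and let $\sigma(t)$ be the first coordinate of $H((1-t)a+tb)$. Given $x,y\in\mathbb{R}^d$, define

$$g(w)=(1-w_1)H(x)+w_1H(y),\qquad q(t)=H^{-1}gH\big((1-t)a+tb\big).$$

The map $g$ is affine, so the hypothesis makes $q$ polynomial in $t$. As a composition of Lipschitz maps, $q$ grows at most linearly, so its degree is at most one. Since $q(0)=x$ and $q(1)=y$, we get $q(t)=(1-t)x+ty$. Applying $H$ gives Eq. (1):

$$H\big((1-t)x+ty\big)=\big(1-\sigma(t)\big)H(x)+\sigma(t)H(y).$$

*Step 2: the weights agree.* Fix $t$ and let $L=\mathrm{Lip}(H)$, so that $0<L<\infty$. Take the Lipschitz constants of both sides, first as functions of $y$ and then as functions of $x$. By Eq. (2),

$$|t|\,L=|\sigma(t)|\,L,\qquad |1-t|\,L=|1-\sigma(t)|\,L.$$

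A real number is determined by its distances from $0$ and $1$, so $\sigma(t)=t$. Eq. (1) now says that the bijection $H$ is affine.

*Step 3: the converse.* Composing with an affine map, on either side, does not raise degree. An invertible affine $H$ therefore satisfies both $H^{-1}\mathcal{P}_p^dH\subseteq\mathcal{P}_p^d$ and $H\mathcal{P}_p^dH^{-1}\subseteq\mathcal{P}_p^d$, which together give equality. □

**Corollary 1** (Rank-one witnesses)**.** *If $H$ is a nonaffine globally bi-Lipschitz bijection of $\mathbb{R}^d$, there is an affine map $g$ with rank-one linear part such that $H^{-1}gH$ is not a polynomial map of any degree.*

*Proof.* Steps 1 and 2 use the class equality only to know that each $H^{-1}gH$ is polynomial. For nonaffine $H$ this must fail for some pair $x,y$. When $x=y$ the conjugate is constant, so the failing pair has $x\ne y$, and its $g$ has rank one. □

Anonymous (2027, Corollary 1) derives opposite approximation preferences from translations with nonpolynomial conjugates. That derivation uses only that the witnesses are affine and their conjugates nonpolynomial. Corollary 1, applied to $H$ and to $H^{-1}$, supplies such witnesses as well.

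### A.2 Arbitrary Bijections

**Proposition 1** (Affine boundary without regularity)**.** *Let $d,p\ge1$ be integers and let $H$ be any bijection of $\mathbb{R}^d$. Then $H^{-1}\mathcal{P}_p^dH=\mathcal{P}_p^d$ if and only if $H$ is affine.*

*Proof.* The converse is Step 3 above. Assume the class equality and define $a,b,\sigma,g,q$ as in Step 1. As before, $q$ is polynomial.

*Bound the degree algebraically.* The map $R(z)=(1-z_1^p)a+z_1^pb$ lies in $\mathcal{P}_p^d$, so $R=H^{-1}rH$ for some $r\in\mathcal{P}_p^d$. Since $g$ is affine, $gr\in\mathcal{P}_p^d$, and hence

$$(H^{-1}gH)R=H^{-1}(gr)H\in\mathcal{P}_p^d.$$

This map is $z\mapsto q(z_1^p)$. If $q$ had degree at least two, it would have degree at least $2p>p$. Thus $q$ has degree at most one, and Eq. (1) follows as in Step 1.

*Identify the weights by order.* The map $f=H-H(0)$ also satisfies Eq. (1). Setting $x=0$ and $y=0$ in turn gives

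$$f(ty)=\sigma(t)f(y),\qquad f((1-t)x)=(1-\sigma(t))f(x).$$

At $t=1/2$, Eq. (1) therefore reads $f(x/2+y/2)=f(x/2)+f(y/2)$, so $f$ is additive. Choose $y$ with $f(y)\ne0$. Expanding $f((s+t)y)$ and $f(sty)$ gives

$$\sigma(s+t)=\sigma(s)+\sigma(t),\qquad \sigma(st)=\sigma(s)\sigma(t).$$

We finish with the classical argument of Darboux (1880). Additivity and $\sigma(1)=1$ show that $\sigma$ fixes every rational. Since $\sigma(t+s^2)-\sigma(t)=\sigma(s)^2\ge0$, the function $\sigma$ is nondecreasing. A nondecreasing function that fixes every rational is the identity, so Eq. (1) says that $H$ is affine. □
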